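# A Moment Proof of Minimax Optimality for Alternating Minimization in Kernel Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Suzuki, Kanagawa, Kobayashi, Shimizu and Tagami that alternating minimization for kernel tensor regression converges linearly to an estimator with the minimax optimal error rate. We place all product functions in one Hilbert space. The uniform deviations to be controlled then become the norms of three sample means, and second and fourth moments suffice to bound them. No chaining, peeling, Talagrand inequality or matrix Bernstein inequality is needed. The argument also removes the infinity norm assumption and the logarithmic factor of the original theorem.

## 1 Introduction

Low-rank tensor models describe interactions among several data sources by a short sum of products. In the nonparametric version, each factor belongs to a reproducing kernel Hilbert space (RKHS) [11, 7]. The least squares problem is not convex, but it is convex in any single factor, so it is natural to update the factors one at a time.

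Suzuki et al. [13] proved that this alternating minimization procedure (AMP), started within a constant distance of the truth, reaches the optimal statistical accuracy at a linear rate. The main difficulty is that all updates use the same sample, so the error estimates must hold uniformly over the iterates. Their proof treats several nonlinear classes of product functions by local Rademacher bounds, peeling and Talagrand's inequality. It also assumes an interpolation inequality for the infinity norm.

In this paper, we replace those classes by one linear space that contains them. This has a price: the complexity exponent $s\in(0,1)$ of a single RKHS becomes an exponent $p>s$. Our observation is that only one term in the analysis needs the exact exponent, and that term involves a single unknown factor. The other stochastic terms are negligible as soon as $p<2s$ and $2p<1+s$. The choice $p=2s/(1+s)$ meets all three requirements. For rank $d$, $K$ modes and a large sample size $n$, the estimator after $t$ sweeps satisfies

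$$\|\hat f^{(t)}-f^*\|_{L_2}^2=O_p\big(dKn^{-\frac1{1+s}}+dK\,2^{-t}\big).$$

Appendix A contains the whole proof. Its only probabilistic tools are moment calculations and Doob's maximal inequality.

## 2 Problem setting: nonlinear tensor model

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ with

$$y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\sum_{r=1}^d v_r\prod_{k=1}^K u^*_{r,k}(x^{(k)}),\qquad \mathrm E[\epsilon_i\mid x_i]=0.\tag{1}$$

Here $K\ge2$, and $x=(x^{(1)},\dots,x^{(K)})$ has a product distribution $P=P_1\times\dots\times P_K$. We write $Pf$ and $P_nf$ for the population and sample means, and $\|f\|_2$ and $\|f\|_n$ for the corresponding $L_2$-norms. Inner products of product functions in $L_2(P)$ factor over the modes.

Each $u^*_{r,k}$ has $\|u^*_{r,k}\|_2=1$ and lies in an RKHS $\mathcal H_{r,k}$, which as usual is separable with a measurable kernel $\mathrm k_{r,k}$. We write $\|\cdot\|_{\mathcal H}$ for its norm when the indices are clear.

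## 3 Alternating least squares algorithm

We study the constrained form of AMP analyzed in [13]. A *state* consists of weights $\tilde v_r\ge0$ and factors $\tilde f_{r,k}\in\mathcal H_{r,k}$ that are nonzero in $L_2(P)$ and normalized by $\|\tilde f_{r,k}\|_n=1$. The *update* at $(r,k)$ computes

$$\tilde f'_{r,k}\in\operatorname*{argmin}_{f\in\mathcal H_{r,k},\ \|f\|_{\mathcal H}\le2R}\Big\|y-f\prod_{l\ne k}\tilde f_{r,l}-\sum_{j\ne r}\tilde v_j\prod_{l}\tilde f_{j,l}\Big\|_n^2,\tag{2}$$

with $R$ as in Assumption 1 below. It then sets $\tilde v_r\leftarrow\|\tilde f'_{r,k}\|_n$ and $\tilde f_{r,k}\leftarrow\tilde f'_{r,k}/\tilde v_r$. A *sweep* updates every pair $(r,k)$ once. The estimator $\hat f^{(t)}$ is the function $\sum_r\tilde v_r\prod_k\tilde f_{r,k}$ after $t$ sweeps.

## 4 Assumptions for the convergence analysis

We use Assumptions 1, 2 and 4 of [13], and omit its infinity norm assumption.

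**Assumption 1** (Boundedness). *For all $r,k$,*

$$v_r\ge v_{\min}>0,\qquad \max\{v_r,1\}\|u^*_{r,k}\|_{\mathcal H}\le R,\qquad \sup_x\mathrm k_{r,k}(x,x)\le1,\qquad |\epsilon_i|\le L\ \text{ a.s.}$$

It follows that $\|f\|_2\le\|f\|_\infty\le\|f\|_{\mathcal H}$ on $\mathcal H_{r,k}$, and hence $R\ge\max\{1,v_r\}$. We put $\hat R=16R/\min\{v_{\min},1\}$.

**Assumption 2** (Complexity). *There are $0<s<1$ and $c>0$ such that the entropy numbers of the unit ball of every $\mathcal H_{r,k}$ satisfy $e_i\le c\,i^{-1/(2s)}$. Here $e_i$ is the infimum of the radii for which $2^{i-1}$ balls of $L_2(P)$ cover the set.*

**Assumption 3** (Incoherence). *For all $k$ and $j\ne r$, $|P(u^*_{j,k}u^*_{r,k})|\le\mu^*$.*

## 5 Linear convergence of the procedure

To compare a state with the truth, we normalize it in $L_2(P)$:

$$u_{r,k}=\frac{\tilde f_{r,k}}{\|\tilde f_{r,k}\|_2},\qquad \bar v_r=\tilde v_r\prod_k\|\tilde f_{r,k}\|_2,\qquad \delta=\max_{r,k}\max\big\{v_r\|u_{r,k}-u^*_{r,k}\|_2,\ |\bar v_r-v_r|\big\}.$$

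An update at $(r,k)$ changes only $u_{r,k}$ and $\bar v_r$. We denote their new values by $u'_{r,k}$ and $\bar v'_r$. The distance $\mathrm d_\infty$ of [13] has a sum in place of the inner maximum, so $\delta\le\mathrm d_\infty$.

We require $\mu^*$ and a radius $\gamma>0$ to be small in the following sense, which does not involve $n$:

$$\mu:=\mu^*+\frac{2\gamma}{v_{\min}}\le1,\qquad (d-1)(K+1)\mu^{K-2}+\frac{K\gamma}{2v_{\min}}\le\frac18.\tag{3}$$

In particular, $\gamma\le v_{\min}/8$. For a confidence parameter $\tau>0$, let

$$a=\max\{1,L\}\max\{1,\tau\},\qquad \lambda=(a^2/n)^{\frac1{1+s}}.$$

**Theorem 1.** *Let Assumptions 1–3 and (3) hold. There are constants $C,\kappa$, depending only on $s,c$, such that for $n\ge a^2(d\hat R^K)^\kappa$ the following holds on an event of probability greater than $1-3e^{-\tau}$. For every $(r,k)$ and every state with*

$$\delta\le\gamma,\qquad \|u_{j,l}\|_{\mathcal H}\le\hat R/2\quad\text{for all }(j,l)\ne(r,k),$$

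*the update at $(r,k)$ satisfies*

$$\big(v_r\|u'_{r,k}-u^*_{r,k}\|_2+|\bar v'_r-v_r|\big)^2\le\eta:=\tfrac12\delta^2+CR\lambda,\tag{4}$$

$$\|u'_{r,k}\|_{\mathcal H}\le\frac{4R}{v_r-\sqrt\eta}\le\frac{\hat R}2.\tag{5}$$

The event does not depend on the state. The theorem can therefore be iterated, even from an initial state chosen using the data.

**Theorem 2.** *In the setting of Theorem 1, let $n$ also be large enough that $2CR\lambda\le\gamma^2$. Suppose that the initial state satisfies the two conditions of Theorem 1 for the first pair updated. Then, on the same event,*

$$\|\hat f^{(t)}-f^*\|_2^2\le4dK\big(2CR\lambda+2^{-t}\gamma^2\big)\qquad\text{for all }t\ge0.$$

Thus $O(\log n)$ sweeps give error $O(dKn^{-1/(1+s)})$. This is the order of the minimax lower bound that [13] quotes from [7].

**Recovering the original statements.** Theorem 2 of [13] is Theorem 1 with $\eta$ replaced by $\frac12\mathrm d_\infty^2+S_n\hat R^{2K}$. The quantity $S_n$ depends on free parameters $\lambda_{1,n},\lambda_{2,n}>0$, and its definition gives

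$$S_n\ge C'\big(\xi'_n\lambda_{2,n}^{1/2}+\xi_n'^2\big),\qquad \xi'_n\ge\frac{a\log(dK)}{\lambda_{2,n}^{s/2}\sqrt n}\ge\tfrac12\lambda^{\frac{1+s}2}\lambda_{2,n}^{-\frac s2}.$$

If $\lambda_{2,n}\ge\lambda$, then $\xi'_n\lambda_{2,n}^{1/2}\ge\lambda/2$. Otherwise $\xi_n'^2\ge\lambda/4$. So $C'=4C$ gives $CR\lambda\le S_n\hat R^{2K}$ for every choice of the parameters, and that theorem follows. Our Theorem 2 likewise implies the bound $O(dKn^{-1/(1+s)}\log(dK)+dK(3/4)^t)$ of Theorem 3 in [13]. Both original theorems are stated for sufficiently large $n$, and we do not optimize the exponent $\kappa$ in our threshold.

**The smallness condition.** Condition (3) is weaker than the one made explicit in Theorem A.1 of [13]. With $\gamma=\mathrm d_\infty$, the contraction there requires

$$(d-1)\big(\tfrac43K+\mu\big)\big(\tfrac32\big)^{K-1}\mu^{K-2}+\frac{4\hat RK^2\gamma}{v_{\min}^2}\le\frac1{\sqrt{54}}.$$

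The second sum in (3) is at most $3/4$ of this left side, hence less than $1/8$.

Both conditions hold for small $\mu^*,\gamma$ when $K\ge3$ or $d=1$, and both exclude $K=2$, $d\ge2$. Contraction can fail in that case. Take noiseless data from $f^*=1+x^{(1)}x^{(2)}$, with uniform inputs in $\{\pm1\}^2$ and kernels $(1+xx')/2$, so that $\mu^*=0$. Rotating the pair of factors $(1,x)$ by the same small angle in both modes gives another exact representation of $f^*$. For large $n$, it is a fixed point of AMP at a positive distance from the true factors.

## 6 Relation to existing works

The closest work is [13], which contains the only earlier proof of these theorems that we know. We retain its use of the first-order optimality condition, its splitting of the noise term at the true factors, and its use of telescoping and incoherence. The main change is in the stochastic analysis. A single bound on empirical inner products handles the normalization and all three design fluctuation terms of that proof. We never estimate the $L_2$-norm of a product of two errors in the same variable, which is where [13] interpolates the infinity norm.

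For finite tensors, local convergence of alternating least squares was studied by Uschmajew [15], by Jain and Oh [6] for completion, and by Hu et al. [5] for incoherent decompositions of order at least three. Tensor product RKHSs underlie the formulation of Signoretto et al. [11], and Larsen et al. [8] develop algorithms for decompositions with RKHS factors.

Our individual tools are classical. Whitening by a regularized covariance and the effective dimension come from the operator approach to kernel ridge regression [16, 1, 3]. The comparison of eigenvalues with entropy numbers is standard [2, 12], as is the use of power sums of eigenvalues for tensor products [10]. The fourth moment calculation is a small case of the trace method for random matrices [14]. Lemma A.5 is a form of the stopping time argument of Hoffmann-Jørgensen [4, 9]. We prove each of these in the form we need.

## 7 Conclusion

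The convergence theory of AMP follows from a population contraction and bounds on three sample means. A tensor product RKHS is too large to give the optimal rate directly, but it is small enough to control every stochastic term except the leading one. As in [13], the result is local, and finding a suitable initial state is a separate problem.

## A Proof of linear convergence

We write $X\lesssim Y$ if $X\le(d\hat R^K)^{\kappa'}Y$ for some $\kappa'$ depending only on $s,c$. Since $\hat R\ge16$, this notation absorbs factors such as $K$, $R$, $1/v_{\min}$ and $C(s,c)^K$. The phrase "for small $\lambda$" means that $\lambda$ is below a sufficiently large negative power of $d\hat R^K$. The sample size condition of Theorem 1 guarantees this.

### A.1 Convergence analysis

Let $\phi_{r,k}(x)=\mathrm k_{r,k}(\cdot,x^{(k)})$. Define a Hilbert space and a feature map by

$$\mathcal G=\bigoplus_r\Big(\bigotimes_k\mathcal H_{r,k}\Big)\oplus\bigoplus_{r,k}\mathcal H_{r,k},\qquad \Phi=\Big(\big(\textstyle\bigotimes_k\phi_{r,k}\big)_r,\ (\phi_{r,k})_{r,k}\Big).$$

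Then $\|\Phi(x)\|_{\mathcal G}^2\le d(K+1)$, and each $F\in\mathcal G$ defines a function $F(x)=\langle F,\Phi(x)\rangle_{\mathcal G}$. A product $\prod_kf_k$ with $f_k\in\mathcal H_{r,k}$ is represented by $\bigotimes_kf_k$, whose norm is $\prod_k\|f_k\|_{\mathcal H}$. A single factor is represented in its own summand. Put

$$|F|_\rho^2=\|F\|_2^2+\rho\|F\|_{\mathcal G}^2\quad(\rho>0),\qquad w^*_{r,k}=\prod_{l\ne k}u^*_{r,l}.$$

The event in Theorem 1 is that, for all $F,G\in\mathcal G$, all $(r,k)$ and all $h\in\mathcal H_{r,k}$,

$$|(P_n-P)(FG)|\le\omega\,|F|_\lambda|G|_\lambda,\tag{E1}$$

$$|P_n(\epsilon F)|\le\omega\,|F|_{\lambda^2},\tag{E2}$$

$$|P_n(\epsilon hw^*_{r,k})|\le A\sqrt\lambda\,|h|_\lambda.\tag{E3}$$

Lemma A.2 shows that this event has the required probability with $\omega\lesssim\lambda^\beta$, where $A$ and $\beta>0$ depend only on $s,c$.

Given a state and a pair $(r,k)$, we write

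$$w=\prod_{l\ne k}u_{r,l},\qquad w^*=w^*_{r,k},\qquad q^*=v_ru^*_{r,k},$$

$$\Delta_j=\bar v_j\prod_lu_{j,l}-v_j\prod_lu^*_{j,l},\qquad D=q^*(w-w^*)+\sum_{j\ne r}\Delta_j.$$

Thus $D$ is the error that would remain if the update recovered its own factor and weight exactly.

*Proof of Theorem 1.* Taking $F=G=u_{r,l}$ in (E1) gives $|\|u_{r,l}\|_n^2-1|\lesssim\omega$ for $l\ne k$. Since $\tilde f_{r,l}=u_{r,l}/\|u_{r,l}\|_n$, for small $\lambda$ we have $\prod_{l\ne k}\tilde f_{r,l}=\theta w$ with $\theta\in[1/2,2]$.

By (2), $q=\theta\tilde f'_{r,k}$ minimizes $\|\epsilon-D-(q-q^*)w\|_n^2$ over the ball $\|q\|_{\mathcal H}\le2R\theta$. This ball contains $q^*$, and its radius is at most $4R$. Set

$$h=q-q^*,\qquad g=hw,\qquad\text{so that}\qquad \|h\|_{\mathcal H}\le5R,\quad\|g\|_2=\|h\|_2.$$

First-order optimality in the direction of $q^*$ gives $P_n[(\epsilon-D-g)g]\ge0$, that is,

$$\|h\|_2^2\le-P(Dg)+(P-P_n)[(g+D)g]+P_n[\epsilon h(w-w^*)]+P_n(\epsilon hw^*).\tag{6}$$

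By Lemma A.1, the first term on the right is at most $\delta\|h\|_2/8$, and

$$\|D\|_2\lesssim\delta,\qquad\|h(w-w^*)\|_2=\|h\|_2\|w-w^*\|_2\lesssim\delta\|h\|_2.$$

The $\mathcal G$-norms of $g$, $D$ and $h(w-w^*)$ are all $\lesssim1$. Indeed, the weights are at most $2R$, and every factor that occurs has RKHS norm at most $\hat R$ (the old factor $u_{r,k}$ does not occur). By (E1) and (E2), the sum of the two middle terms of (6) is therefore

$$\lesssim\omega\big(\|h\|_2+\delta+\sqrt\lambda\big)^2+\omega\big(\delta\|h\|_2+\lambda\big)\lesssim\omega\big(\|h\|_2^2+\delta^2+\lambda\big).$$

Bounding the last term by (E3), we obtain for small $\lambda$

$$\|h\|_2^2\le\tfrac18\delta\|h\|_2+\tfrac1{100}\big(\|h\|_2^2+\delta^2+\lambda\big)+A\sqrt\lambda\,\|h\|_2+5AR\lambda.$$

Apply $b\|h\|_2\le b^2+\|h\|_2^2/4$ with $b=\delta/8$ and with $b=A\sqrt\lambda$. This gives

$$\tfrac{49}{100}\|h\|_2^2\le\big(\tfrac1{64}+\tfrac1{100}\big)\delta^2+(A^2+5A+1)R\lambda.$$

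Hence $9\|h\|_2^2\le\eta$, with $C=19(A^2+5A+1)$. Since $\delta\le v_{\min}/8$, we also have $\sqrt\eta\le v_{\min}/2$ for small $\lambda$.

Finally, $\bar v'_r=\|q\|_2$ and $v_r=\|q^*\|_2$, so $|\bar v'_r-v_r|\le\|h\|_2$. In particular, $\bar v'_r\ge v_r-\sqrt\eta\ge v_{\min}/2$. The new factor $u'_{r,k}=q/\bar v'_r$ satisfies

$$v_r\|u'_{r,k}-u^*_{r,k}\|_2\le|v_r-\bar v'_r|+\|q-q^*\|_2\le2\|h\|_2.$$

Adding the two error bounds proves (4), and $\|q\|_{\mathcal H}\le4R$ gives (5). By (5) and (E1), $\|u'_{r,k}\|_n>0$, so the empirical normalization is well defined. ∎

*Proof of Theorem 2.* Define $\gamma_t>0$ by $\gamma_t^2=2CR\lambda+2^{-t}(\gamma^2-2CR\lambda)$. Then

$$\gamma_0=\gamma,\qquad\gamma_{t+1}^2=\tfrac12\gamma_t^2+CR\lambda\le\gamma_t^2.$$

Suppose a sweep starts with $\delta\le\gamma_t$ and the required RKHS bounds. By Theorem 1, an update leaves the factor and weight that it changes with errors at most $\gamma_{t+1}$, and the new factor obeys the RKHS bound. The same hypotheses therefore hold throughout the sweep. At its end, every factor and weight has been updated, so $\delta\le\gamma_{t+1}$.

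By induction, $\delta\le\gamma_t$ after $t$ sweeps. Since $\hat f^{(t)}-f^*=\sum_j\Delta_j$, Lemma A.1(c) completes the proof. ∎

### A.2 Key lemmas

**Lemma A.1** (Population bounds). *Under (3), every state with $\delta\le\gamma$ satisfies:*

*(a) $\|w-w^*\|_2\le\sqrt K\delta/v_r$, and $\|\Delta_j\|_2\le(1+\sqrt K)\delta$ for all $j$;*

*(b) $|P(Dhw)|\le\delta\|h\|_2/8$ for all $h\in L_2(P_k)$;*

*(c) $\|\sum_j\Delta_j\|_2^2\le4dK\delta^2$.*

*Proof.* Fix $j$ and let $\alpha_l=\frac12\|u_{j,l}-u^*_{j,l}\|_2^2\le\delta^2/(2v_j^2)\le1$. For any set $I$ of modes,

$$\Big\|\prod_{l\in I}u_{j,l}-\prod_{l\in I}u^*_{j,l}\Big\|_2^2=2-2\prod_{l\in I}(1-\alpha_l)\le2\sum_{l\in I}\alpha_l\le\frac{K\delta^2}{v_j^2}.$$

Together with $|\bar v_j-v_j|\le\delta$, this gives (a).

Next, telescope:

$$\Delta_j=(\bar v_j-v_j)u_{j,1}\prod_{m>1}u_{j,m}+\sum_{l=1}^Kv_j(u_{j,l}-u^*_{j,l})\prod_{m<l}u^*_{j,m}\prod_{m>l}u_{j,m}.$$

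Each of these $K+1$ products has one exceptional factor, of norm at most $\delta$. In every other mode $m$, its factor is $u_{j,m}$ or $u^*_{j,m}$. The product $hw$ has the same form for component $r$, with exceptional factor $h$.

For $j\ne r$, two non-exceptional factors in the same mode have inner product at most $\mu^*+2\delta/v_{\min}\le\mu$ in absolute value. When we pair two products, at least $K-2$ modes are exceptional for neither. Using Cauchy–Schwarz in the remaining modes, we get

$$|P(\Delta_jhw)|\le(K+1)\mu^{K-2}\delta\|h\|_2,\qquad|P(\Delta_j\Delta_r)|\le(K+1)^2\mu^{K-2}\delta^2.\tag{7}$$

Since $w$ and $w^*$ have unit norm,

$$|P[q^*(w-w^*)hw]|=|P(q^*h)|\cdot\tfrac12\|w-w^*\|_2^2\le\frac{K\gamma}{2v_{\min}}\,\delta\|h\|_2.$$

Adding the first bound of (7) over $j\ne r$ and using (3) proves (b). By (a), the second bound of (7), and (3),

$$\Big\|\sum_j\Delta_j\Big\|_2^2\le2d(K+1)\delta^2+\tfrac18d(K+1)\delta^2\le4dK\delta^2.\qquad∎$$

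For the rest of the appendix, define

$$T=\mathrm E[\Phi\otimes\Phi],\qquad T_{r,k}=\mathrm E[\phi_{r,k}\otimes\phi_{r,k}],\qquad p=\frac{2s}{1+s},\qquad c_1=\frac{(2c)^{2s}}{1-s},$$

where $z\otimes z$ denotes the operator $\langle z,\cdot\rangle z$. The operators $T$ and $T_{r,k}$ are positive and of trace class. Their quadratic forms are the squared $L_2(P)$-norms.

**Lemma A.2** (The event). *For small $\lambda$, (E1)–(E3) hold with probability greater than $1-3e^{-\tau}$, with a deterministic $\omega\lesssim\lambda^\beta$ and*

$$A=18\sqrt{c_1},\qquad\beta=\frac{\min\{s^2,(1-s)^2\}}{2(1+s)}.$$

*Proof.* We bound the best constant in each inequality by the norm of a centered sample mean. Lemma A.4 bounds its expectation, and Lemma A.5 turns that into a bound which fails with probability less than $e^{-\tau}$. We use $a/\sqrt n=\lambda^{(1+s)/2}$ and $1/n\le a/n\le\lambda^{1+s}$.

Let $z_\rho=(T+\rho)^{-1/2}\Phi$. Then

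$$F(x)=\langle(T+\rho)^{1/2}F,z_\rho(x)\rangle_{\mathcal G},\qquad\|(T+\rho)^{1/2}F\|_{\mathcal G}=|F|_\rho.$$

The second moment operator of $z_\rho$ is $T(T+\rho)^{-1}\preceq I$. By Lemma A.3, the hypotheses of Lemma A.4 hold with $B=d(K+1)/\rho$ and $N\lesssim\rho^{-p}$.

For (E1), take $\rho=\lambda$. Then $B/n\lesssim\lambda^s$, so $B\le n$ for small $\lambda$. The centered summands have operator norm at most $B$, and we obtain

$$\|(P_n-P)(z_\lambda\otimes z_\lambda)\|_{\rm op}\lesssim\frac{a\lambda^{-p/4}}{\sqrt{n\lambda}}+\frac a{n\lambda}\le\lambda^{\frac{2s-p}4}+\lambda^s\le2\lambda^\beta.$$

For (E2), take $\rho=\lambda^2$ and use only the first assertion of Lemma A.4. The summands have norm at most $L\sqrt B$, and we obtain

$$\|P_n(\epsilon z_{\lambda^2})\|_{\mathcal G}\lesssim\frac{a\lambda^{-p}}{\sqrt n}+\frac a{n\lambda}\le\lambda^{\frac{1+s-2p}2}+\lambda^s\le2\lambda^\beta.$$

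For (E3), let

$$z_{r,k}=w^*_{r,k}\,(T_{r,k}+\lambda)^{-1/2}\phi_{r,k},\qquad W_{r,k}=\|P_n(\epsilon z_{r,k})\|_{\mathcal H}^2.$$

Then $|P_n(\epsilon hw^*_{r,k})|\le W_{r,k}^{1/2}|h|_\lambda$. The modes are independent and $\|w^*_{r,k}\|_2=1$, so $z_{r,k}$ has second moment operator $T_{r,k}(T_{r,k}+\lambda)^{-1}$. Thus Lemma A.4 applies with $B=R^{2K}/\lambda$ and $N=c_1\lambda^{-s}$. For small $\lambda$ we have $B\le n$ and $N\ge dK$, and hence

$$\mathrm E\max_{r,k}W_{r,k}\le\max_{r,k}\mathrm EW_{r,k}+\Big(\sum_{r,k}\operatorname{Var}W_{r,k}\Big)^{1/2}\le\frac{L^2}n\big(N+\sqrt{3dKN}\big)\le\frac{4L^2N}n.$$

Apply Lemma A.5 to $(\epsilon z_{r,k})_{r,k}$ in the Cartesian product of the spaces $\mathcal H_{r,k}$ with the maximum norm. This gives

$$\max_{r,k}W_{r,k}^{1/2}\le6a\big(2\sqrt{N/n}+\sqrt B/n\big)\le18a\sqrt{N/n}=A\sqrt\lambda.\qquad∎$$

### A.3 Technical lemmas

**Lemma A.3** (Effective dimensions). *For all $\rho>0$,*

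$$\operatorname{tr}[T_{r,k}(T_{r,k}+\rho)^{-1}]\le c_1\rho^{-s},\qquad\operatorname{tr}[T(T+\rho)^{-1}]\lesssim\rho^{-p}.$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $T_{r,k}$. Viewed in $L_2(P)$, the unit ball of $\mathcal H_{r,k}$ contains an $i$-dimensional Euclidean ball of radius $\sqrt{\sigma_i}$. By volume, $2^{i-1}$ balls of half that radius cannot cover it. So $\sigma_i\le4e_i^2\le4c^2i^{-1/s}$, and

$$\sum_i\frac{\sigma_i}{\sigma_i+\rho}\le\int_0^\infty\min\{1,4c^2t^{-1/s}/\rho\}\,\mathrm dt=c_1\rho^{-s}.$$

Since $p>s$, we also have $\sum_i\sigma_i^p\le M:=(2c)^{2p}\sum_ii^{-p/s}<\infty$.

Choose an orthonormal eigenbasis of each $T_{r,k}$, including null vectors. These bases and their tensor products form an orthonormal basis $\{\Psi\}$ of $\mathcal G$. Because $P$ is a product measure, $\langle\Psi,T\Psi\rangle=\|\Psi\|_2^2$ is the corresponding eigenvalue or product of eigenvalues. As $p<1$, Jensen's inequality gives

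$$\operatorname{tr}T^p=\sum_\Psi\langle\Psi,T^p\Psi\rangle\le\sum_\Psi\langle\Psi,T\Psi\rangle^p\le dM^K+dKM\lesssim1.$$

The second claim now follows from $\sigma/(\sigma+\rho)\le(\sigma/\rho)^p$ for $\sigma\ge0$. ∎

**Lemma A.4** (Moments). *Let $z=z(x)$ take values in a separable Hilbert space, with $\|z\|^2\le B$, $\Sigma:=\mathrm E[z\otimes z]\preceq I$ and $\operatorname{tr}\Sigma\le N$. Then $W=\|P_n(\epsilon z)\|^2$ satisfies $\mathrm EW\le L^2N/n$. If $B\le n$, then also*

$$\operatorname{Var}W\le\frac{3L^4N}{n^2},\qquad\mathrm E\|(P_n-P)(z\otimes z)\|_{\rm op}^4\le\frac{4NB^2}{n^2}.$$

*Proof.* With $z_i=z(x_i)$,

$$n^2W=\sum_i\epsilon_i^2\|z_i\|^2+2\sum_{i<j}\epsilon_i\epsilon_j\langle z_i,z_j\rangle.$$

The terms of the second sum have mean zero, which gives the first claim. All the terms are pairwise uncorrelated. Moreover, $\mathrm E\|z\|^4\le BN$ and $\mathrm E\langle z_1,z_2\rangle^2=\operatorname{tr}\Sigma^2\le N$. Thus $n^4\operatorname{Var}W\le L^4(nBN+2n^2N)$, which gives the second claim.

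For the third, let $X_i=z_i\otimes z_i-\Sigma$. This is a difference of two positive operators of norm at most $B$, so $\|X_i\|_{\rm op}\le B$. Also $V:=\mathrm EX_i^2\preceq B\Sigma$. Expand $\mathrm E\operatorname{tr}(\sum_iX_i)^4$. Every term in which some index occurs exactly once vanishes, and two kinds of terms remain.

- There are $n$ terms with a single index. Each is at most $B^2\operatorname{tr}V\le B^3N$.
- There are $3n(n-1)$ terms with two indices, each occurring twice. Since $\operatorname{tr}(X_iX_jX_iX_j)\le\|X_iX_j\|_{\rm HS}^2=\operatorname{tr}(X_i^2X_j^2)$, each is at most $\operatorname{tr}V^2\le B^2N$.

The total is at most $4n^2B^2N$. The claim follows because $\|S\|_{\rm op}^4\le\operatorname{tr}S^4$ for self-adjoint $S$. ∎

**Lemma A.5** (Tails). *Let $\bar X$ be the mean of $n$ i.i.d. centered random vectors of norm at most $b$ in a separable Banach space. With probability greater than $1-e^{-\tau}$,*

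$$\|\bar X\|\le6\max\{1,\tau\}\big(\mathrm E\|\bar X\|+b/n\big).$$

*Proof.* Let $S_j$ be the partial sums and let $\ell=3\,\mathrm E\|S_n\|$. We may assume $\ell>0$. Since $\|S_j\|$ is a submartingale, Doob's inequality gives

$$\Pr\Big(\max_{j\le n}\|S_j\|>\ell\Big)\le\frac{\mathrm E\|S_n\|}{\ell}=\frac13.$$

Starting from $S_0=0$, cut the walk each time it has moved more than $\ell$ from its position at the previous cut. After each cut the increments are again i.i.d. and independent of the past. So at least $m$ cuts occur by time $n$ with probability at most $3^{-m}$.

Each piece of the walk has displacement at most $\ell+b$. If there are fewer than $m$ cuts, it follows that $\|S_n\|\le m(\ell+b)$. Take $m=\lceil\tau\rceil\le2\max\{1,\tau\}$ and divide by $n$. ∎
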